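# Branch-and-Cut Does Not Polynomially Simulate Dynamic Programming on Integer Programs of Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infeasible 0-1 program with $n$ variables and treewidth $w$ has a cutting-plane refutation of length $2^{O(w)}n$, matching the cost of dynamic programming. We show that this fails once variables may take three values.
For $w$ between a large multiple of $\log\log n$ and a small multiple of $\log n$, some programs over $\{0,1,2\}$ of treewidth at most $w$ need refutations of size $n^{\Omega(w/\log\log n)}$. With polynomially bounded variables, treewidth 12 suffices for a lower bound of $n^{\Omega(\log n/\log\log n)}$.
These bounds hold for branch-and-cut in the original variables, with arbitrary split disjunctions, split cuts and coefficients. They are optimal up to a factor $O(\log\log n)$ in the exponent.

## 1 Introduction

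Bezem and Nieuwenhuis [3] give two ordered, refutation complete systems of cutting-plane rules, one for 0-1 programs and one for general bounded integer linear programs (ILPs). They ask what such restrictions cost in proof length, and what follows for conflict-driven ILP solvers.

A main attraction of ordered inference is that it exploits sparsity. Here the two systems differ. The 0-1 rules round with the initial bounds only. Hence, under a suitable ordering, every inference stays inside one bag of a tree decomposition, as in dynamic programming. The general rules round with derived constraints, which may bring in variables from other bags. By [3, Example 3], the initial bounds no longer suffice for these rules when one variable ranges over $\{0,1,2\}$.

One might hope that better rules would restore the efficiency of dynamic programming. We prove that neither unrestricted cutting planes nor branching on arbitrary linear forms can do so. For $n$ variables with values in $\{0,\dots,D\}$ and treewidth $w$, the worst cases compare as follows.

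| | $D=1$ | $D\ge2$ |
|---|---|---|
| dynamic programming, table size | $2^{O(w)}n$ | $D^{O(w)}n$ |
| branch-and-cut, upper bound | $2^{O(w)}n$ | $D^{O(w\log n)}$ |
| branch-and-cut, new lower bound | | $D^{\Omega(w\log n/\log\log n)}$ |

The lower bound assumes that $w\ge12$ and that $D^w$ lies between a large power of $\log n$ and a small power of $n$. To our knowledge, it is the first lower bound for branch-and-cut on pure integer programs that exceeds every polynomial in the size of these tables.

Section 3 proves the lower bound. Section 4 gives the upper bounds, which are standard. Section 5 works out consequences, Section 6 discusses related work, and Section 7 concludes.

## 2 Basic definitions and notation

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. A *constraint* is an inequality $p\ge c$, where $p$ is a linear form with integer coefficients and $c\in\mathbb Z$. All variables range over $\mathbb Z$. A finite set $S$ of constraints is *$D$-bounded* if for each variable $x$ it contains bounds $0\le x\le D_x$ with $D_x\le D$. The *treewidth* of $S$ is that of the graph in which two variables are adjacent if they occur in a common constraint. Dynamic programming decides a $D$-bounded set of treewidth $w$ in $n$ variables using $(D+1)^{w+1}n$ table entries [8].

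As in [3], the rule Combine forms a nonnegative integer combination of two constraints. The rule Divide divides a constraint by the gcd of its coefficients and rounds the right-hand side up.

A *branching tree* is a finite binary tree in which the two edges leaving each inner node are labelled $p\ge c$ and $-p\ge 1-c$, for some constraint $p\ge c$ in the variables of $S$. The constraints *available* at a node are those of $S$ and the labels on the path to that node. The tree is a *branching refutation* of $S$ if at each leaf the available constraints have no rational solution. Its *size* is its number of leaves.

This is the Stabbing Planes system [2], and it contains branch-and-cut. To add a cut, branch on it. If the cut comes from Combine or Divide, the side that violates it has no rational solution. If it is a split cut, that side is closed by one more branching. So every branching or cut costs at most two leaves, however often the cut is reused.

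Call a branching tree *locally closed* if at each leaf there are at most three available constraints that have no common integer solution within the bounds.

**Lemma 1.** *A branching refutation of size $B$ in at most $n$ variables yields a locally closed tree of size at most $(n+1)B$.*

*Proof.* At each leaf, Farkas' lemma gives available constraints $C_1,\dots,C_r$, with $r\le n+1$, of which a positive integer combination is a contradiction. Let $P_1,\dots,P_r$ be the partial sums of this combination, and branch successively on $P_2,\dots,P_r$. The side violating $P_i$ is closed by its own label, $C_i$ and $P_{i-1}$ (or $C_1$, if $i=2$). The remaining branch contains a contradiction. □

## 3 The lower bound for ILP

**Theorem 1.** *There are constants $c_0,\varepsilon>0$ such that the following holds for all sufficiently large $n$. Let $k\ge1$ and $D\ge2$ be integers with*
$$(\log n)^{c_0}\le (D+1)^k\le n^{1/8}.$$
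*Then there is an infeasible $D$-bounded set $S$ of treewidth at most $6k+6$ all of whose branching refutations have size at least*
$$(D+1)^{\varepsilon k\log n/\log\log n}.$$
*The set $S$ has at most $n$ variables and $n$ constraints, and all numbers in it have absolute value at most $D+2$.*

The program describes a tree with a value in $\{0,1,2\}$ at each vertex. The root is odd, the leaves are even, and an odd vertex passes its value to the child it points to. Dynamic programming proves "this vertex is not odd" once per vertex. A linear constraint cannot record this fact, because 1 is the average of 0 and 2. A refutation must therefore keep track of the pointers along an entire path, and we make each pointer expensive to determine.

We first define $S$. We then show that each constraint of a small refutation effectively depends on the values at few vertices. Finally we walk down the refutation to a leaf that is not closed.

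### 3.1 The programs

Take $c_0=4000$, let $\Sigma=\{0,\dots,D\}^k$ and $q=|\Sigma|$, and put
$$h=\Big\lfloor\frac{\log n}{40\log\log n}\Big\rfloor,\quad \ell=\lceil h\log q\rceil,\quad \Delta=100\ell^4,\quad m=12\ell\Delta,\quad \kappa=2m\Delta .$$
For large $n$ we have $3\le h\le\ell\le\log^2n$ and $\kappa\le(\log n)^{19}$. Hence
$$\kappa^4\le q\qquad\text{and}\qquad(m\Delta)^h\le\sqrt n. \tag{1}$$

**Lemma 2.** *There is a function $G:\Sigma^2\to[\Delta]$ with the following property. If $a,b$ are independent random elements of $\Sigma$, neither of which takes any value with probability above $1/m$, then $\Pr[G(a,b)=i]\le2/\Delta$ for all $i$.*

*Proof.* Such distributions are convex combinations of uniform distributions on $m$-element sets, so it suffices to treat these. Choose $G$ at random. For two $m$-element sets and one $i$, Chernoff's inequality bounds the probability of failure by $\exp(-m^2/(3\Delta))=e^{-4\ell m}$. There are at most $q^{2m}\Delta\le e^{3\ell m}$ cases. □

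Fix such a $G$. The *full tree* has depth $h$, and each inner vertex $v$ has children $v(i,j)$ for $i\in[\Delta]$ and $j\in[m]$. Every vertex $v$ has a variable $x_v\in\{0,1,2\}$ and 0-1 variables $y_v,e_v,s_v,t_v$. An inner vertex also has two vectors of variables $\alpha_v,\beta_v\in\Sigma$. Besides the bounds, $S$ contains the following constraints, where equations and absolute values abbreviate two inequalities.

- **(S1)** At the root, $s_v=1$ and $x_v=1$.
- **(S2)** For inner $v$ and all $i,j$, reading $t_{v(i,0)}$ as 0,
$$t_{v(i,j)}\le t_{v(i,j-1)}+s_{v(i,j)},\qquad s_v\le t_{v(i,m)}.$$
- **(S3)** For all $v$, $\ |x_v-2y_v|\le2(1-s_v)+2e_v$.
- **(S4)** For each leaf $v$, $\ s_v+e_v\le1$.
- **(S5)** For each child $u=v(i,j)$ and each $\omega\in\Sigma^2$ with $G(\omega)=i$, take fresh 0-1 variables $d_r^+,d_r^-$ for $r\in[2k]$. Writing $\gamma=(\alpha_v,\beta_v)$, include
$$\gamma_r\ge(\omega_r+1)d_r^+,\qquad D-\gamma_r\ge(D-\omega_r+1)d_r^-\qquad(r\in[2k]),$$
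$$|x_v-x_u|\le2\Big((1-s_u)+(1-e_v)+\sum_r(d_r^++d_r^-)\Big).$$

*Infeasibility.* Suppose a solution has $s_v=x_v=1$, as it must at the root. Then $e_v=1$ by (S3), so $v$ is not a leaf by (S4). Let $\omega$ be the value of $(\alpha_v,\beta_v)$, and let $i=G(\omega)$. By (S2), some $u=v(i,j)$ has $s_u=1$. The variables $d_r^\pm$ belonging to $u$ and $\omega$ are all 0, so $x_u=1$ by (S5). This descent never ends, which is impossible.

*Size.* By (1) there are $O(kq^2\sqrt n)=O(n^{3/4}\log n)$ variables and constraints, which is at most $n$.

*Treewidth.* Give each vertex $v$ a bag $X_v$ containing its at most $2k+5$ variables. For $u=v(i,j)$, take the bag $Y_u=X_v\cup\{x_u,s_u,t_u,t_{v(i,j-1)}\}$. For each $i$, join $X_v,Y_{v(i,1)},\dots,Y_{v(i,m)}$ in a path, and attach $X_u$ to $Y_u$. For each $\omega$ in (S5), attach to $Y_u$ a bag containing $X_v$, $x_u$, $s_u$ and the $4k$ fresh variables. This is a tree decomposition with bags of size at most $6k+7$.

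### 3.2 Projecting a refutation

The *skeleton* is the complete $\Delta$-ary tree of depth $h$. Erasing all indices $j$ maps each vertex of the full tree to a skeleton vertex, of which we call it a *copy*. Let $V$ be the set of inner skeleton vertices. A *subtree* is a set of skeleton vertices that contains the root and is closed under taking parents.

A *pair* is an element $(\alpha,\beta)$ of $\Sigma^V\times\Sigma^V$. It gives each $v\in V$ a *pointer* $\pi(v)$, namely the child of $v$ with number $G(\alpha_v,\beta_v)$. Following pointers from the root gives the *path* of the pair. The leaf on this path is its *end*.

Let $z$ assign values $x_v\in\{0,1,2\}$ and $y_v,e_v\in\{0,1\}$ to all skeleton vertices. We call $(z,\alpha,\beta)$ a *near-solution* if:

- **(N1)** $x_v=1$ exactly for the vertices on the path;
- **(N2)** $e_v=0$ implies $x_v=2y_v$;
- **(N3)** $e_v=1$ implies $x_v=x_{\pi(v)}$, for $v\in V$;
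- **(N4)** $e_v=0$ at every leaf other than the end.

Fix a locally closed tree for $S$ of size $L\le2^\ell$. To keep the trees apart, we say that this one has *nodes*. Let $L_\nu$ be the number of leaves below node $\nu$. Call the children of an inner node $\nu$ its *main* child $\nu_0$ and its *side* child $\nu_1$, where $L_{\nu_1}\le L_{\nu_0}$. Write $p_\nu\ge c_\nu$ for the label of the edge to the side child.

**Lemma 3.** *For each inner node $\nu$ there are a subtree $T_\nu$ with $|T_\nu|\le12\ell^3$ and a function*
$$P_\nu(z,\alpha,\beta)=F_\nu(z)+f_\nu(\alpha)+g_\nu(\beta),$$
*where $F_\nu$ is affine and depends only on the variables of $T_\nu$. For each leaf node $\xi$ there is a map $\Phi_\xi$ from near-solutions to integer assignments within the bounds of $S$. These can be chosen so that, for every near-solution $Z$:*

1. *$\Phi_\xi(Z)$ satisfies all of $S$, except for (S4) at one copy of the end of $Z$.*
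2. *If $\xi$ is at or below $\nu_1$, then $p_\nu(\Phi_\xi(Z))\ge P_\nu(Z)$. If $\xi$ is at or below $\nu_0$, then $p_\nu(\Phi_\xi(Z))\le P_\nu(Z)$.*

*Proof.* There are four steps.

A) *Marking.* Let $\chi$ be one of the three variables of a skeleton vertex, and let $J$ be the set of copies of that vertex. Let $p_\nu^\chi$ be the part of $p_\nu$ on the copies of $\chi$, a linear form on $\mathbb Z^J$.

We define distributions $\mu_\nu$ on $\{0,1\}^J$, starting with the uniform distribution at the root node. At an inner node $\nu$, sort the vectors by $p_\nu^\chi$ and split the mass at a quantile $\theta_\nu$, dividing an atom if necessary. This gives
$$L_\nu\mu_\nu=L_{\nu_0}\mu_{\nu_0}+L_{\nu_1}\mu_{\nu_1},$$
with $p_\nu^\chi\le\theta_\nu$ on the support of $\mu_{\nu_0}$ and $p_\nu^\chi\ge\theta_\nu$ on the support of $\mu_{\nu_1}$.

Every $\mu_\nu$ is pointwise at most $L2^{-|J|}$. So at most $\ell$ coordinates are constant on its support. Call a copy *marked at $\nu$* if it is a constant coordinate of $\mu_{\nu_0}$ or $\mu_{\nu_1}$, for one of the three variables $\chi$. Each skeleton vertex has at most $6\ell$ copies marked at $\nu$.

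B) *Choosing one copy of each vertex.* Declare the root of the full tree *active*. For each active inner $v$ and each $i$, declare one child $v(i,j)$ active, choosing $j$ uniformly and independently. Every skeleton vertex gets exactly one active copy.

Fix $\nu$. Let $N(v)$ be the number of active marked vertices when this process is started at $v$, and let $E(v)$ be its expectation. At distance $r$ below $v$ there are at most $6\ell\Delta^r$ marked vertices, each reached with probability $m^{-r}$. Thus
$$E(v)\le1+6\ell\sum_{r\ge1}(\Delta/m)^r\le2 .$$

Put $\eta=1/(6h)$ and $a_r=(1+1/h)^r$, so $a_r\le3$ for $r\le h$. We claim that
$$\mathbb E\,e^{\eta N(v)}\le e^{\eta a_rE(v)}\qquad\text{if $v$ has height $r$.}$$
This is clear for $r=0$. For a child $u$ of $v$, the number $\delta=\eta a_{r-1}E(u)$ is at most $1/h$. Hence, by induction,
$$\mathbb E\,e^{\eta N(u)}\le e^\delta\le1+\delta+\delta^2\le1+\eta a_rE(u).$$
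Now average over $j$, use $1+x\le e^x$, and multiply over $i$. Including a factor $e^\eta$ if $v$ is marked gives the claim.

By Markov's inequality, $N(\text{root})\ge6h(\ell+1)$ has probability at most $e^{-\ell}$. There are fewer than $2^\ell$ inner nodes, so we can fix active copies for which this happens at no $\nu$. Let $T_\nu$ be the smallest subtree containing the skeleton vertices whose active copy is marked at $\nu$. Then $|T_\nu|\le1+6h^2(\ell+1)\le12\ell^3$.

C) *Representatives.* Return to a variable $\chi$, and let $j\in J$ be the active copy. For $\sigma\in\{0,1\}$ we define nonempty sets $W_\nu^\sigma$ of vectors $b\in\{0,1\}^J$ with $b_j=\sigma$.

If the support of $\mu_\nu$ contains such vectors, $W_\nu^\sigma$ consists of all those in the support. Otherwise $\nu$ has a parent $\nu'$, and $W_\nu^\sigma$ consists of a single element of $W_{\nu'}^\sigma$. This element maximizes $p_{\nu'}^\chi$ if $\nu$ is the side child, and minimizes it if $\nu$ is the main child.

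These sets decrease along every branch. In all cases there is a number $\varphi_\nu^\sigma$ with
$$p_\nu^\chi\le\varphi_\nu^\sigma\ \text{ on }W_{\nu_0}^\sigma,\qquad p_\nu^\chi\ge\varphi_\nu^\sigma\ \text{ on }W_{\nu_1}^\sigma. \tag{2}$$
If $j$ is not marked at $\nu$, we can and do take $\varphi_\nu^0=\varphi_\nu^1=\theta_\nu$.

D) *The maps.* Let $D_\chi\in\{1,2\}$ be the upper bound of $\chi$. For each leaf node $\xi$, pick $b^\sigma\in W_\xi^\sigma$. The assignment $\Phi_\xi(z,\alpha,\beta)$ is defined as follows.

- The copies of $\chi$ get the vector $z(\chi)\,b^1+(D_\chi-z(\chi))\,b^0$. Its entries are within the bounds, and its entry at the active copy is $z(\chi)$.
- We set $s_v=1$ exactly for active $v$, and $t_{v(i,j)}=\sum_{j'\le j}s_{v(i,j')}$.
- Active inner vertices take $\alpha_v,\beta_v$ from the pair. The other inner vertices take zero vectors.
- In (S5), $d_r^+=1$ exactly if $\gamma_r>\omega_r$, and $d_r^-=1$ exactly if $\gamma_r<\omega_r$.

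Then (S1) and (S2) hold. Each of (S3)–(S5) either holds automatically or reduces to one of (N2)–(N4), except for (S4) at the active copy of the end. This proves 1.

Let $F_\nu(z)$ be the contribution of the variables $s,t$ to $p_\nu$, plus the sum over all $\chi$ of
$$z(\chi)\,\varphi_\nu^1+(D_\chi-z(\chi))\,\varphi_\nu^0 .$$
For $\chi$ outside $T_\nu$ this term is constant. Each remaining variable of $S$ is a function of $\alpha$ alone or of $\beta$ alone, independently of $\xi$. So these variables contribute a sum $f_\nu(\alpha)+g_\nu(\beta)$. Now 2 follows from (2) and linearity. □

### 3.3 Rerouting and crossing

Let $T$ be a subtree and $I\subseteq T\cap V$. A pair is *$(T,I)$-open* if $\pi(v)\notin T$ for all $v\in(T\cap V)\setminus I$. We will use two immediate facts.

- **(O1)** On the path of a $(T,I)$-open pair, every vertex strictly below the first vertex not in $I$ lies outside $T$.
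- **(O2)** Let $T\subseteq T'$ and $I\subseteq I'$. If a $(T',I')$-open pair has the same pointers on $I'$ as some $(T,I)$-open pair, then it is itself $(T,I)$-open.

The next lemma is where the third value is used.

**Lemma 4.** *Let $(z,\alpha,\beta)$ be a near-solution whose path $Q$ ends outside the subtree $T$. Let $I\subseteq T\cap V$, and let $F$ be an affine function of the variables of $T$. Let $R$ consist of the vertices of $Q\cap T$ strictly below the first vertex of $Q$ not in $I$. Then there is an assignment $\rho$ to the variables of $T$ such that:*

1. *$\rho$ agrees with $z$ on $T\setminus R$, and $F(\rho)\ge F(z)$.*
2. *Every $(T,I)$-open pair with the same pointers on $I$ as $(\alpha,\beta)$ belongs to a near-solution that extends $\rho$ and ends outside $T$.*

*Proof.* Restrict $z$ to $T$. Changing $x_v$ to 0 for all $v\in R$ gives an assignment $\rho_0$, and changing it to 2 gives $\rho_2$. Their average is the restriction of $z$, so one of them satisfies 1. Call it $\rho$.

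Consider a pair as in 2, with pointers $\pi'$ and path $Q'$. This path follows $Q$ up to and including the first vertex not in $I$. By (O1), $Q'\cap T=(Q\cap T)\setminus R$. In particular $Q'$ ends outside $T$. Extend $\rho$ to the vertices $u\notin T$ as follows.

- If $u\in Q'$, put $x_u=e_u=1$ and $y_u=0$.
- Otherwise put $e_u=0$ and $y_u=x_u/2$. Here $x_u$ is the (even) value of the parent if the parent is in $T\setminus Q'$, and $x_u=0$ if it is not.

Condition (N1) holds by construction. Condition (N2) holds because all vertices of $R$ have $e_v=1$. Condition (N4) holds because the end of $Q$ is not in $T$.

For (N3), only inner vertices $v\in T\setminus Q'$ with $e_v=1$ need attention. If $\pi'(v)\notin T$, the construction gives $x_v=x_{\pi'(v)}$. Otherwise $v\in I$, so $\pi'(v)$ is the old pointer $\pi(v)$, and the two values were equal in $z$. If $v\in R$, then $\pi(v)\in R$ and both values were changed alike. If $v\notin R$, then neither vertex is on $Q$ and neither value was changed. □

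A *matching* $M$ is a set of pairs with distinct first components and distinct second components. Let $[M]$ be the set of pairs formed from any first component and any second component occurring in $M$.

A set $I\subseteq V$ is *fixed* in $M$ if, for each $v\in I$, the pointer at $v$ is constant on $M$, and so is at least one of $\alpha_v,\beta_v$. These pointers are then constant on all of $[M]$, and $I$ is fixed in every matching contained in $[M]$. Moreover, one of the two components is constant at $|I|/2$ or more vertices. Hence
$$|M|\le q^{|V|-|I|/2}. \tag{3}$$

**Lemma 5.** *Let $T$ be a subtree with $|T|\le\Delta/4$, and let $I\subseteq T\cap V$ be fixed in a nonempty matching $M$. Let $f,g:\Sigma^V\to\mathbb R$. Then there are a set $I'$ with $I\subseteq I'\subseteq T\cap V$, a pair $(\alpha^\circ,\beta^\circ)\in M$ and a matching $M'\subseteq[M]$ such that:*

1. *$|M'|\ge|M|\,\kappa^{-|I'\setminus I|}/8$.*
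2. *$I'$ is fixed in $M'$, with the pointers of $(\alpha^\circ,\beta^\circ)$.*
3. *All pairs of $M'$ are $(T,I')$-open.*
4. *$f(\alpha)+g(\beta)\ge f(\alpha^\circ)+g(\beta^\circ)$ for all $(\alpha,\beta)\in[M']$.*

*Proof.* Start with $I'=I$. Suppose that, for some $v\in(T\cap V)\setminus I'$, one value of $\alpha_v$ or of $\beta_v$ occurs in more than a fraction $1/(2m)$ of the current pairs. Keep only those pairs, and among them only those with the most frequent pointer at $v$. Add $v$ to $I'$. This retains a fraction at least $1/\kappa$ of the pairs. Repeat as long as possible, and let $N$ be the number of pairs left.

Among these pairs, let $A$ consist of $\lceil N/2\rceil$ first components with largest $f$. Let $B$ consist of $\lceil N/2\rceil$ second components with largest $g$. At most $2\lceil N/2\rceil-2<N$ of the pairs have $f(\alpha)>\min_Af$ or $g(\beta)>\min_Bg$. Let $(\alpha^\circ,\beta^\circ)$ be one of the others. Then 2 and 4 hold for every matching inside $A\times B$.

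Choose $(\alpha,\beta)\in A\times B$ uniformly. For $v\in(T\cap V)\setminus I'$, no value of $\alpha_v$ or $\beta_v$ has probability above $1/m$. By Lemma 2, $v$ points to any given child with probability at most $2/\Delta$. So the pair fails to be $(T,I')$-open with probability at most $2|T|/\Delta\le1/2$.

Let $M'$ be a maximal matching of open pairs in $A\times B$. Every open pair in $A\times B$ shares a component with a member of $M'$. Therefore $2|M'||A|\ge|A|^2/2$, and $|M'|\ge N/8$. □

### 3.4 Proof of Theorem 1

We show that every locally closed tree for $S$, of size $L$, satisfies
$$8L^5\ge q^{h/4}. \tag{4}$$
Suppose not. Then $L\le2^\ell$, so Lemma 3 applies.

A *position* $(T,I,\rho,M)$ consists of a subtree $T$, a set $I\subseteq T\cap V$, an assignment $\rho$ to the variables of $T$, and a matching $M$ of $(T,I)$-open pairs in which $I$ is fixed. A near-solution is *admissible* if it extends $\rho$, it ends outside $T$, and its pair is a $(T,I)$-open member of $[M]$.

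We walk down from the root node. At the current node $\nu$ we keep a position with three properties.

- **(P1)** Every $(T,I)$-open pair in $[M]$ belongs to an admissible near-solution.
- **(P2)** $|M|\ge q^{|V|}\kappa^{-|I|}(L_\nu/L)^5$.
- **(P3)** Let $\nu'$ be an earlier node, and let $Z$ be admissible with end outside $T_{\nu'}$. Then $P_{\nu'}(Z)\ge c_{\nu'}$ if we moved to the side child of $\nu'$, and $P_{\nu'}(Z)<c_{\nu'}$ otherwise.

The subtree $T$ will grow only when we move to a side child, and then only by $T_\nu$. There are at most $\log L\le\ell$ such moves. At the final node we add three more subtrees of size at most $12\ell^3$. So all subtrees used have size at most $12\ell^3(\ell+3)\le\Delta/4$, as Lemma 5 requires.

Initially $T$ contains only the root, $I$ is empty, $\rho$ sets $x=e=1$ and $y=0$, and $M=\{(\alpha,\alpha):\alpha\in\Sigma^V\}$. For (P1), use the same values along the whole path and zeros elsewhere.

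At an inner node $\nu$, call a pair *dangerous* if it belongs to an admissible near-solution $Z$ that ends outside $T_\nu$ and has $P_\nu(Z)\ge c_\nu$. Let $M_0\subseteq[M]$ be a maximal matching of dangerous pairs. Put
$$a=L_{\nu_0},\qquad b=L_{\nu_1},\qquad K=q^{|V|}\kappa^{-|I|}L^{-5}.$$
There are two cases.

A) $|M_0|<8Kb^5$. Delete from $M$ every pair that shares a component with a member of $M_0$, and move to the main child. Since $a\ge b$, the number of pairs left is at least
$$K\big((a+b)^5-16b^5\big)\ge Ka^5.$$
So (P2) holds. By maximality of $M_0$, the new $[M]$ contains no dangerous pair, which gives (P3) for $\nu$. The other requirements are inherited.

B) $|M_0|\ge8Kb^5$. Let $T'=T\cup T_\nu$. Apply Lemma 5 to $T',I,M_0,f_\nu,g_\nu$, obtaining $I'$, $M'$ and $(\alpha^\circ,\beta^\circ)$. Let $Z^\circ$ be a near-solution showing that this pair is dangerous. Apply Lemma 4 to $Z^\circ,T',I',F_\nu$, obtaining $\rho'$. Move to the side child, with position $(T',I',\rho',M')$.

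Property (P1) follows from Lemmas 4(2) and 5(2), and (P2) from Lemma 5(1). By Lemmas 4(1) and 5(4), every $Z$ that is now admissible satisfies $P_\nu(Z)\ge P_\nu(Z^\circ)\ge c_\nu$. This gives (P3) for $\nu$.

For the earlier nodes it suffices to show that such a $Z$ was already admissible before the move. The pair of $Z^\circ$ is $(T,I)$-open and $I\subseteq I'$. So, by (O1), the set $R$ of Lemma 4 is disjoint from $T$. Hence $\rho'$ extends $\rho$. Also $[M']\subseteq[M]$, and the pair of $Z$ is $(T,I)$-open by (O2). This completes case B).

Eventually we reach a leaf node $\xi$, closed by at most three constraints. Enlarge $T$ to a subtree $T'$ as follows. For each of these constraints that labels an edge leaving a node $\nu$, add $T_\nu$. For each one of type (S4), add the corresponding skeleton leaf and its ancestors.

Apply Lemma 5 to $T',I,M$ with $f=g=0$. By (P2) and (3),
$$\frac{q^{|V|}\kappa^{-|I'|}}{8L^5}\le|M'|\le q^{|V|-|I'|/2}.$$
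Since $\kappa\le q^{1/4}$, we get $q^{|I'|/4}\le8L^5<q^{h/4}$. Thus $|I'|<h$.

Take any pair of $M'$. Its path has $h$ inner vertices, so one of them is not in $I'$. By (O1) the path ends outside $T'$. By (O2) and (P1), the pair belongs to an admissible near-solution $Z$.

Now $\Phi_\xi(Z)$ satisfies all the closing constraints. For those from $S$, use Lemma 3(1). For the edge labels, use (P3), Lemma 3(2) and the integrality of $p_\nu(\Phi_\xi(Z))$. This contradiction proves (4).

By (4) and Lemma 1, every branching refutation of $S$ has size at least $q^{h/20}/(4n)$. For large $n$ we have $h\ge\log n/(50\log\log n)$. With $q\ge(\log n)^{4000}$, this gives $q^{h/40}\ge n^2\ge4n$. So the size is at least $q^{h/40}$, and the theorem holds with $\varepsilon=1/2000$. □

We add three remarks.

1. The proof makes no assumption on the size of coefficients or on the depth of the refutation.
2. It also covers any rule that derives a linear constraint from two others and is sound for the integer points within the bounds. Branching on each conclusion turns such a derivation into a locally closed tree.
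3. The function $G$ is the only non-explicit part of $S$.

## 4 0-1 programs and upper bounds

The following two bounds are known in substance [5, 10, 20]. We prove them to make the comparison with Theorem 1 precise.

**Theorem 2.** *Let $S$ be an infeasible $D$-bounded set with $n$ variables and treewidth at most $w$, where $w\ge1$.*

1. *If $D=1$, then $S$ has a refutation by Combine and Divide with $O(w3^wn)$ steps.*
2. *For every $D$, $S$ has a branching refutation of size at most $(D+1)^{(w+1)(\log n+1)}$ that branches only on single variables.*

*Proof.* 1. Suppose a 0-1 assignment violates a constraint. Write the constraint as $\sum a_jl_j\ge c$, where each $l_j$ is the literal $x_j$ or $1-x_j$ that vanishes under the assignment. Then $c>0$. Add multiples of the bounds $l_j\ge0$ to raise all coefficients to a common value at least $c$. Divide now gives the clause $\sum l_j\ge1$.

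In this way each clause of the direct clausal form of $S$ is derived in $O(w)$ steps. The same normalization turns the sum of two clauses with exactly one clashing variable into their resolvent.

Choose an elimination ordering of width at most $w$. Ordered resolution is complete, and each clause it produces lies in one of the $n$ bags of the ordering. So there are at most $3^{w+1}n$ distinct clauses.

2. There is a set of at most $w+1$ variables whose removal leaves components with at most $n/2$ variables each. Branch until these variables are fixed. In each of the at most $(D+1)^{w+1}$ cases, either a constraint is already violated or one component is infeasible. Recurse on that component alone. There are at most $\log n+1$ rounds. □

## 5 Examples and counterexamples

*Example 1 (three values).* Take $D=2$ in Theorem 1. For $c_0\log\log n\le k\le\frac18\log_3n$, we obtain programs over $\{0,1,2\}$ of treewidth $O(k)$ that need size $n^{\Omega(k/\log\log n)}$. At the upper end of this range the bound is $n^{\Omega(\log n/\log\log n)}$, while dynamic programming takes polynomial time. For $k=\lceil(\log\log n)^2\rceil$ the bound is still superpolynomial, while dynamic programming takes time $n^{1+o(1)}$. □

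*Example 2 (constant treewidth).* Take $k=1$ and $D=\lfloor n^{1/8}\rfloor-1$. The treewidth is at most 12, and the program has polynomial size even with numbers written in unary. Every branching refutation has size $n^{\Omega(\log n/\log\log n)}$. Theorem 2 gives one of size $n^{O(\log n)}$. □

*Example 3 (dependence on treewidth).* Suppose that all infeasible 2-bounded sets with at most $n$ variables and treewidth at most $w$ have branching refutations of size at most $f(w)n^a$, for a constant $a$. Then $f(w)\ge2^{2^{\Omega(w)}}$.

Indeed, take $n=\lceil2^{2^{\delta k}}\rceil$, where $\delta>0$ is small in terms of $a,c_0,\varepsilon$. For large $k$, Theorem 1 applies and gives a lower bound of at least $n^{a+1}$. Hence $f(6k+6)\ge n$. For 0-1 programs, a singly exponential $f$ suffices. □

*Example 4 (binarization).* In Example 1, replace each three-valued variable by a sum of two 0-1 variables. This at most doubles the size of each bag. By Theorem 2, the new program has a refutation by Combine and Divide of length $2^{O(k)}n$. So this substitution alone can shorten refutations superpolynomially. □

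*Example 5 (no local rules).* Fix a tree decomposition of width $w$ with at most $n$ bags. Call an inference *local* if its premises and conclusion are linear constraints within one bag, and it is sound for the integer points within the bounds. Any number of premises is allowed.

The ordered 0-1 rules of [3] are local for the bags of their elimination ordering: one rule eliminates the maximal variable of both premises, and the others introduce no variable. For $D=2$, even all local inferences together are incomplete.

To see this, consider a local refutation. Keep a derived constraint only if it excludes an assignment not yet excluded by kept constraints with the same set of variables. At most $(2(D+1))^{w+1}n$ constraints are kept. Branch on each of them in turn, and close the violating side by enumerating the bag of its inference. This gives a branching refutation of size $(D+1)^{O(w)}n$. For the programs of Example 1, with the decomposition of Section 3.1 and large $n$, no such refutation exists. So the ability of the Preparing rules of [3] to leave a bag cannot be dispensed with. □

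## 6 Related work

Pudlák [19] proved exponential lower bounds for cutting planes by interpolation. Fleming et al. [12] transferred such bounds to branching refutations with small coefficients. Gläser and Pfetsch [14] removed the restriction on coefficients, answering a question of Dadush and Tiwari [6]. These lower bounds concern 0-1 programs, so by Theorem 2 they cannot exceed $2^{O(w)}n$.

Dey and Shah [9] show that branch-and-bound with general disjunctions needs exponential size on certain lot-sizing instances, which dynamic programming solves quickly. Their formulation has continuous variables, as does the compact example in [6]. Disjunctions may not involve those variables. In our programs every variable may be used in branching and rounding.

Treedepth is a central parameter in the algorithmic theory of ILP, where small treewidth gives NP-hardness if domains are exponentially large; see Eisenbrand et al. [10]. Our domains are small enough for dynamic programming to run in polynomial time. Faenza, Muñoz and Pokutta [11] study the limits of treewidth-based methods, with lower bounds exponential in the treewidth. Dash, Günlük and Hildebrand [7] compare the strength of split cuts before and after binarization.

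Resolution on 2-DNFs can be superpolynomially stronger than cutting planes [1]. Hirsch and Sluch [18] report an exponential separation due to Sokolov. Naming sums of two literals by three-valued variables turns such results into separations between clauses on bounds and linear constraints. That construction retains the treewidth of a hard 0-1 program, and so gives no separation from dynamic programming.

Our proof borrows several ideas.

- Hiding a variable among copies, and discarding small sets of rows and columns at each inference, come from the lifting theorem of Garg et al. [13] and the bottleneck counting of Haken and Cook [17].
- Treating the copies of each variable as a separate party is due to Göös et al. [15].
- Fixing over-represented blocks, as in Lemma 5, is a form of density restoration [16].
- Lemma 2 is the usual probabilistic construction of a two-source extractor [4].
- Charging work to the smaller subtree also occurs in [14].

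What we add is a projection that keeps constraints affine in non-Boolean variables, the averaging argument of Lemma 4, and a walk that maintains a matching of pairs. Together they let the bags be much smaller than the logarithm of the lower bound.

## 7 Conclusions and further work

The difference between the two rule systems of [3] reflects a limit of linear reasoning itself. On 0-1 programs, cutting planes match dynamic programming up to a polynomial. With three values they do not, even with general branching. In particular, a conflict-driven solver whose refutations use only Combine and Divide in the input variables needs superpolynomially many such steps on the hard programs of Section 5, whatever its heuristics. Learning clauses over bounds, or adding Boolean variables, removes this obstacle.

Two questions remain. First, can the factor $\log\log n$ be removed? Theorem 1 says nothing when both $D$ and $w$ are constant, so a bound $f(w)n^{O(1)}$ for $D=2$ with $f$ at least doubly exponential is not excluded. Second, does the lower bound survive without the copies and selectors, when the program is stated directly on the skeleton?

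## References

1. A. Atserias, M. L. Bonet, and J. L. Esteban. Lower bounds for the weak pigeonhole principle and random formulas beyond resolution. *Information and Computation*, 176, 2002.
2. P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, and R. Robere. Stabbing planes. In *ITCS*, 2018.
3. M. Bezem and R. Nieuwenhuis. Completeness of cutting planes revisited.
4. B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Computing*, 17, 1988.
5. W. Cook, C. Coullard, and Gy. Turán. On the complexity of cutting-plane proofs. *Discrete Applied Mathematics*, 18, 1987.
6. D. Dadush and S. Tiwari. On the complexity of branching proofs. arXiv:2006.04124, 2020.
7. S. Dash, O. Günlük, and R. Hildebrand. Binary extended formulations. arXiv:1801.01208, 2018.
8. R. Dechter and J. Pearl. Tree clustering for constraint networks. *Artificial Intelligence*, 38, 1989.
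9. S. S. Dey and P. Shah. Lower bound on size of branch-and-bound trees for solving lot-sizing problem. *Operations Research Letters*, 50, 2022.
10. F. Eisenbrand, C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin, and S. Onn. An algorithmic theory of integer programming. arXiv:1904.01361, 2019.
11. Y. Faenza, G. Muñoz, and S. Pokutta. New limits of treewidth-based tractability in optimization. arXiv:1807.02551, 2018.
12. N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, and A. Wigderson. On the power and limitations of branch and cut. arXiv:2102.05019, 2021.
13. A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. In *STOC*, 2018.
14. M. Gläser and M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320, 2023.
15. M. Göös, S. Koroth, I. Mertz, and T. Pitassi. Automating cutting planes is NP-hard. arXiv:2004.08037, 2020.
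16. M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Computing*, 45, 2016.
17. A. Haken and S. A. Cook. An exponential lower bound for the size of monotone real circuits. *J. Computer and System Sciences*, 58, 1999.
18. E. A. Hirsch and D. Sluch. Eliminating rounding and tropical resolution: Min-plus PCR, Res(LP), and Res(CP) are polynomially equivalent. arXiv:2612.38111, 2026.
19. P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic*, 62, 1997.
20. I. Rish and R. Dechter. Resolution versus search: two strategies for SAT. *J. Automated Reasoning*, 24, 2000.
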